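\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,a4wide,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cl}{{\rm cl\,}}
\newcommand{\Int}{{\rm int\,}}
\newcommand{\conv}{{\rm conv\,}}
\newcommand{\cone}{{\rm cone\,}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}

\title{A Quadratic Gap between Separate and Simultaneous Primal and Dual Approximation in Convex Vector Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract} \noindent
Benson type algorithms approximate a convex vector optimization problem and its geometric dual by a single polyhedron. Its vertices yield an $\epsilon$-solution of the primal problem and its facets yield one of the dual problem. We ask whether a small polyhedron of this kind exists whenever each of the two problems has a small $\epsilon$-solution. For up to three objectives it does. For six or more objectives and every solid pointed polyhedral ordering cone, we construct problems with primal and dual $\epsilon$-solutions of size $O(N)$ for which every approximating polyhedron has at least $N^2/40$ vertices and facets in total. This remains true if the polyhedron is allowed an error of almost $\sqrt\epsilon$. Hence no rule for choosing vertices or cuts can avoid a quadratic number of scalar problems. A nearly quadratic gap occurs at arbitrarily small error levels for a typical problem in the sense of Baire category.

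\medskip\noindent
{\bf Keywords:} Vector optimization, geometric duality, outer approximation, polyhedral approximation, lower bounds.

\medskip\noindent
{\bf MSC 2020 Classification:} 90C29, 90C25, 52A27, 52B05
\end{abstract}

\section{Introduction}

Many methods for vector optimization work with polyhedra in the objective space. The prototype is the outer approximation algorithm of Benson \cite{benson} for linear problems, which received a dual variant in \cite{els} and was carried over to convex vector optimization problems (CVOPs) in \cite{ess}. L\"ohne, Rudloff and Ulus \cite{lru} introduced finite $\epsilon$-solutions of a CVOP and of its geometric dual \cite{heyde}, and gave a primal and a dual algorithm, each of which computes both. These algorithms solve a scalar problem for every cut, and they stop after a scalar problem has been solved for every vertex of the current polyhedron. Their cost is therefore governed by the vertices and the facets of \emph{one and the same} polyhedron. Later work treats the selection of vertices \cite{dlsw}, worst-case convergence rates \cite{auu,lk} and batches of cuts \cite{alshahrani}.

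The solution concepts of \cite{lru} do not require a common polyhedron. A small primal $\epsilon$-solution amounts to an approximation with few vertices, and a small dual one amounts to a possibly different approximation with few facets. This leads to the question studied here. \emph{If both exist, is there an approximation with few vertices and few facets at once?} If there is none, then no improvement of the selection rules can make the algorithms efficient relative to the smallest solutions.

For worst-case bounds the answer is known to be positive. A convex body of unit diameter in $\R^q$ can be approximated within $\epsilon$ with $O(\epsilon^{-(q-1)/2})$ facets (Dudley \cite{dudley}) or with as many vertices (Bronshteyn and Ivanov \cite{bi}), and Arya, Arya, da Fonseca and Mount \cite{aafm} showed that a single polytope attains this bound for the faces of all dimensions. For an individual body, one of the two numbers can be minimized up to a logarithmic factor, see Clarkson \cite{clarkson}. We are not aware of an earlier result on minimizing both for an individual body. The closest negative results concern exact computation, where the intermediate polytopes of incremental methods can be much larger than input and output \cite{abs,bremner}. Our bound concerns the final polyhedron, however it is found. For $q\geq 6$ objectives and an arbitrary solid pointed polyhedral ordering cone, we
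\begin{enumerate}[(i)]
\setlength{\itemsep}{-1mm}
\item construct problems with primal and dual $\epsilon$-solutions of size $O(N)$ for which every single approximating polyhedron has $\Omega(N^2)$ vertices and facets in total, where $1/\epsilon$ may be polynomial in $N$,
\item prove this even for polyhedra with an error of almost $\sqrt\epsilon$,
\item conclude that all variants of the algorithms in \cite{lru} need $\Omega(N^2)$ scalar problems on these instances, whereas $O(N)$ suitably chosen ones certify an approximation,
\item show that a nearly quadratic gap is typical in the sense of Baire category,
\item obtain the same gap for convex bodies and the Hausdorff distance, so that the theorem of \cite{aafm} has no counterpart for individual bodies.
\end{enumerate}

Section~\ref{secPrelim} fixes notation and collects the facts we quote. In Section~\ref{secCVO} the sizes of $\epsilon$-solutions are expressed in terms of polyhedra and related to the algorithms. Section~\ref{secGap} contains the construction, the main result (Theorem~\ref{main}) and some concluding remarks.

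\section{Preliminaries}\label{secPrelim}

We write $\Int A$, $\cl A$, $\conv A$ and $\cone A$ for the interior, the closure, the convex hull and the convex conic hull of a set $A$. Norms are Euclidean, and $e^1,e^2,\ldots$ are the unit vectors. The dual cone of a convex cone $L$ is $L^+=\{a: a^Tv\geq 0 \text{ for all } v\in L\}$. If $L$ is polyhedral, solid and pointed, then so is $L^+$, both cones are generated by their extreme rays, and the extreme rays of $L^+$ correspond to the facets of $L$. A convex body is a compact convex set with nonempty interior. The following classical facts will be used.

\begin{enumerate}[(F1)]
\item A $q$-dimensional polytope with $n$ vertices has $O(n^{\lfloor q/2\rfloor})$ facets, and vice versa, see e.g.\ \cite[Chapter 8]{ziegler}. In particular, a polyhedron in $\R^3$ with $n$ facets has $O(n)$ vertices.
\item If $L$ is a closed convex cone, then every vector can be written as $v-a$ with $v\in L$, $a\in L^+$ and $a^Tv=0$ (Moreau \cite{moreau}).
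\item The pointwise minimum of $n\geq1$ polynomials of degree at most two on $\R$ consists of at most $2n-1$ polynomial pieces (the Davenport--Schinzel bound, see \cite[Chapter 1]{sa}). The points where two pieces meet are called breakpoints.
\end{enumerate}

\section{Convex Vector Optimization}\label{secCVO}

\subsection{The Primal and the Dual Problem}

We work in the setting of \cite{lru}. Let $C\subseteq\R^q$ be a solid pointed polyhedral cone, $q\geq2$, and fix $c\in\Int C$. Let $\cX$ be a convex body and let $\Gamma:\cX\to\R^q$ be continuous and $C$-convex. The primal problem is to
\begin{equation}\tag{P}\label{P}
\text{minimize } \Gamma(x) \text{ with respect to } \leq_C \text{ subject to } x\in\cX,
\end{equation}
and $\cP=\Gamma(\cX)+C$ is its \emph{upper image}. A point $x\in\cX$ is a \emph{minimizer} if $\Gamma(x)$ is $C$-minimal in $\Gamma(\cX)$. Put $W=\{w\in C^+:c^Tw=1\}$. For $w\in W$ and $v\in\R^q$ the two scalar problems of \cite{lru} are
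\[
({\rm P}_1(w))\quad \omega(w):=\min_{x\in\cX}w^T\Gamma(x),\qquad\quad
({\rm P}_2(v))\quad \min\{z: x\in\cX,\ \Gamma(x)\leq_C v+zc\}.
\]
Note that $\cP=\{y: w^Ty\geq\omega(w)\text{ for all }w\in W\}$.

Let $T$ be a nonsingular matrix with last column $c$, and let $w(t)=((t_1,\ldots,t_{q-1},1)T^{-1})^T$. With $K=\R_+e^q$ and $\cT=\{t\in\R^q:w(t)\in C^+\}$, the geometric dual problem is to
\begin{equation}\tag{D}\label{D}
\text{maximize } D^*(t)=(t_1,\ldots,t_{q-1},\omega(w(t)))^T \text{ with respect to } \leq_K \text{ subject to } t\in\cT.
\end{equation}
Every $t\in\cT$ is a maximizer, because $D^*(t)$ is determined by its first $q-1$ coordinates.

\begin{definition}[\cite{lru}]
A nonempty finite set $\bar\cX$ of minimizers is a \emph{finite $\epsilon$-solution} of \eqref{P} if $\conv\Gamma(\bar\cX)+C-\epsilon c\supseteq\cP$. A nonempty finite set $\bar\cT\subseteq\cT$ is a \emph{finite $\epsilon$-solution} of \eqref{D} if $\conv D^*(\bar\cT)-K+\epsilon e^q\supseteq D^*(\cT)-K$.
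\end{definition}

The second condition says that every $w\in W$ is a convex combination
\begin{equation}\label{dualcond}
w=\sum_{t\in\bar\cT}\lambda_t w(t)\qquad\text{with}\qquad \sum_{t\in\bar\cT}\lambda_t\,\omega(w(t))\geq\omega(w)-\epsilon .
\end{equation}

\subsection{Separate and Simultaneous Approximation}

\begin{definition}
For $\epsilon>0$, let $\nu_P(\epsilon)$ and $\nu_D(\epsilon)$ be the least cardinalities of finite $\epsilon$-solutions of \eqref{P} and \eqref{D}. Let $\cQ_\epsilon$ be the family of all polyhedra $Q$ with $\cP\subseteq Q\subseteq\cP-\epsilon c$, and let $\nu_{PD}(\epsilon)$ be the least total number of vertices and facets of a member of $\cQ_\epsilon$.
\end{definition}

\begin{proposition}\label{sizes}
The least number of vertices of a member of $\cQ_\epsilon$ is $\nu_P(\epsilon)$, and the least number of facets is $\nu_D(\epsilon)$.
\end{proposition}
\begin{proof}
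A finite $\epsilon$-solution $\bar\cX$ gives the member $\conv\Gamma(\bar\cX)+C-\epsilon c$, which has at most $|\bar\cX|$ vertices. By \eqref{dualcond}, a finite $\epsilon$-solution $\bar\cT$ gives the member $\{y:w(t)^Ty\geq\omega(w(t)),\ t\in\bar\cT\}$, which has at most $|\bar\cT|$ facets.

Conversely, let $Q\in\cQ_\epsilon$. Its recession cone is $C$. Fix $w\in\Int C^+$. For each vertex $v$ of $Q$, minimize $w^T\Gamma$ over the nonempty compact set $\{x\in\cX:\Gamma(x)\leq_C v+\epsilon c\}$. The resulting points are minimizers and form a finite $\epsilon$-solution of \eqref{P}. Next, write the facet inequalities of $Q$ as $(w^i)^Ty\geq\beta_i$ with $w^i\in W$. Then $\beta_i\leq\omega(w^i)$. For $w\in W$, linear programming duality gives $\lambda\geq0$ with $w=\sum\lambda_iw^i$ and $\sum\lambda_i\beta_i=\min_{y\in Q}w^Ty\geq\omega(w)-\epsilon$. Multiplication by $c$ shows $\sum\lambda_i=1$. Thus the points $T^Tw^i$ satisfy \eqref{dualcond}.
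\end{proof}

The closed cone over $Q\times\{1\}$ has a $q$-dimensional polytope as a base. Applying (F1) to it, we obtain
\begin{equation}\label{ubt}
\nu_P(\epsilon)+\nu_D(\epsilon)\;\leq\;\nu_{PD}(\epsilon)\;=\;O\big(\min\{\nu_P(\epsilon),\nu_D(\epsilon)\}^{\lfloor q/2\rfloor}\big),
\end{equation}
with a constant depending only on $C$. For $q\leq3$ the three quantities are therefore of the same order. The next statement shows that the algorithms have to pay for the largest one.

\begin{proposition}\label{algs}
Every terminating run of Algorithm~1 or~2 of \cite{lru} with error level $\epsilon$ solves at least $\nu_{PD}(\epsilon)/2$ scalar problems. This holds with or without the optional break, for the alternative versions, and for any order of the vertices.
\end{proposition}
\begin{proof}
The last outer approximation of Algorithm~1 belongs to $\cQ_\epsilon$. Each of its facets stems from its own scalar problem, and $({\rm P}_2(v))$ has been solved for each of its vertices $v$.

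For Algorithm~2, let $\cX'$ consist of the solutions that were used for cuts, including the initial one, and put $I=\conv\Gamma(\cX')+C\subseteq\cP$. This polyhedron has at most $|\cX'|$ vertices. The last outer approximation is $\{t\in\cT: t_q\leq\min_{y\in I}w(t)^Ty\}$. By geometric duality for polyhedra \cite{hl}, its vertices $t$ correspond to the facet inequalities $w(t)^Ty\geq t_q$ of $I$. For each of them, $({\rm P}_1(w(t)))$ has been solved and $t_q\leq\omega(w(t))+\epsilon$ has been found. Hence $\cP\subseteq I-\epsilon c$, and so $I-\epsilon c\in\cQ_\epsilon$.
\end{proof}

\section{A Quadratic Gap}\label{secGap}

Throughout this section $q\geq6$, $h=q-5$, and $N$ is a large even integer. The letter $\gamma$ denotes positive constants which may change from line to line. They depend only on $q$ and, in Section~\ref{secUpper}, on the data fixed in Theorem~\ref{main}. We write $O^*(\beta)$ for a number, vector or matrix of norm at most $N^\gamma\beta$. A positive number is called \emph{small} if it is at most $N^{-\gamma}$ for a sufficiently large $\gamma$. By Cramer's rule, a nonsingular matrix of bounded size whose entries are fractions with numerators and denominators $O^*(1)$ has an inverse of the same kind. We use this without further mention.

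For $q=6$ the idea is as follows. Start with the join of a polygon and a bipyramid over a polygon. Lift every second vertex on the equator of the bipyramid by $\tau$, and tilt every second facet that comes from the polygon by $\tau$ in the same direction. Each of these changes is visible at an error level well below $\tau$. However, the $N^2$ incidences between these vertices and facets are disturbed only by $\tau^2$. For a description by vertices alone, or by facets alone, this is harmless. A single polyhedron has to restore the incidences exactly, and we show that a new vertex or facet restores only a bounded number of them on average.

\subsection{A Twisted Join}

We identify $f\in\R^3$ with the polynomial $f(\theta)=f_0+f_1\theta+f_2\theta^2$. With $p_i=(1,i,i^2)^T$ we have $f(i)=f^Tp_i$. Let $R=\cone\{p_0,\ldots,p_N\}$. Then $R^+=\cone E$, where $E$ consists of the polynomials
\[
(\theta-i)(\theta-i-1)\quad(0\leq i<N)\qquad\text{and}\qquad b(\theta)=\theta(N-\theta).
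\]
Every $f\in E$ vanishes at two of the points $0,\ldots,N$ and is at least $1$ at the others. Hence $o=p_0+p_2+p_N$ satisfies $f^To\geq1$ for $f\in E$. Let $\chi_i=1$ for odd $i$ and $\chi_i=0$ for even $i$. Vectors in $\R^{q+1}$ are written as $(x,u,z)\in\R^3\times\R^h\times\R^3$. For small $\tau$ define
\begin{align*}
B&=\cone\big(\{(p_i,\tau\chi_ie^1):0\leq i\leq N\}\cup\{(o,\pm e^l):1\leq l\leq h\}\big)\subseteq\R^{3+h},\\
M&=\{(x,u,z):\ (x,u)\in B,\ \ z(j)+\tau\chi_ju_1\geq0 \text{ for } 0\leq j\leq N\}\subseteq\R^{q+1}.
\end{align*}
For $f\in E$ let $f'=O^*(1)$ be the vector with $(f')^To=0$ and $f'(i)=(f^To)\chi_i$ at the two roots $i$ of $f$. For $s\in\{-1,1\}^h$ and $0\leq i,j\leq N$ put
\[
n_{f,s}=(f-\tau s_1f',\,(f^To)s,\,0),\qquad m_j=(0,\tau\chi_je^1,p_j),\qquad g_i=(p_i,\tau\chi_ie^1,0).
\]
Let $\cA$ be the set of all $n_{f,s}$ and $m_j$, so that $|\cA|=O(N)$. We have $g_i\in M$ and
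\begin{equation}\label{twist}
m_j^Tg_i=\tau^2\chi_i\chi_j,\qquad\quad n_{f,s}^Tg_i=0\ \text{ if } f(i)=0,\qquad\quad n_{f,s}^Tg_i\geq\tfrac12\ \text{ otherwise}.
\end{equation}

\begin{proposition}\label{gens}
We have $M^+=\cone\cA$. Moreover, $M=\cone(G\cup G')$ for sets of nonzero vectors such that $|G|=O(N)$, $|G'|=O(N^2)$, all $g_i$ belong to $G$, and every element of $G'$ has the form $g_i+O^*(\tau^2)$.
\end{proposition}
\begin{proof}
Regard $n_{f,s}$ as a functional on $\R^{3+h}$. It vanishes on $h+2$ linearly independent generators of $B$, namely the two that belong to the roots of $f$ and the vectors $(o,-s_le^l)$. It is at least $1/2$ on all other generators. So it defines a simplicial facet of $B$. Each ridge of this facet lies in a second facet of the same kind, obtained by changing one sign $s_l$ or by passing to a polynomial in $E$ that shares a root with $f$. Since the facets of $B$ are connected through ridges, there are no further facets. This proves the first claim.

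The polyhedra $Z_\pm=\{z\in\R^3:z(j)\pm\chi_j\geq0,\ 0\leq j\leq N\}$ are nonempty, have recession cone $R^+$, and have $O(N)$ vertices, all of which are $O^*(1)$. The cone $M\cap\{\pm u_1\geq0\}$ is generated by the vectors $(0,0,f)$, $f\in E$, and $(x,u,\tau|u_1|\zeta)$, where $(x,u)$ runs through generators of $B\cap\{\pm u_1\geq0\}$ and $\zeta$ through the vertices of $Z_\pm$. Only one generator of $B$ has $u_1<0$. Therefore $B\cap\{\pm u_1\geq0\}$ is generated by generators of $B$ and $O(N)$ further vectors with $u_1=0$. A generator with $u_1=0$ contributes one vector, and $(o,\pm e^1)$ contribute $O(N)$ vectors. We put these, the vectors $(0,0,f)$ and all $g_i$ into $G$. The remaining vectors are $(p_i,\tau e^1,\tau^2\zeta)$ with odd $i$, and they form $G'$.
\end{proof}

Let $\sigma_i(\theta)=(\theta-i)^2$. For $1\leq i,j\leq N-1$ we will use the orthogonal pair of test vectors
\[
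\bar v_{ij}=(p_i,0,\sigma_j),\qquad \bar a_{ij}=(\sigma_i,0,p_j).
\]
In order to attach $M$ to an upper image, we give it a simplicial facet away from these pairs.

\begin{proposition}\label{basis}
There is a basis $r_0,\ldots,r_q$ of $\R^{q+1}$, whose matrix and its inverse are $O^*(1)$, such that
\begin{enumerate}[(a)]
\setlength{\itemsep}{-1mm}
\item $\hat M:=M+\cone\{r_1,\ldots,r_q\}$ has $O(N)$ facets,
\item $\hat M\subseteq\cone\{r_0,\ldots,r_q\}$,
\item every $\bar a_{ij}$ is at least $1$ on each of the vectors $-r_0,r_1,\ldots,r_q$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $n_0=n_{b,(-1,\ldots,-1)}$, $n_1=m_0$ and $n_2=m_N$. As $\chi_0=\chi_N=0$, these are integer vectors. They are linearly independent, and the $q-2$ vectors
\[
(p_0,0,0),\quad(p_N,0,0),\quad(o,e^l,0)\ \ (1\leq l\leq h),\quad(0,0,b)
\]
form a basis of their common kernel. Call them $r_3,\ldots,r_q$. They belong to $M$ and satisfy (c), and every element of $\cA\setminus\{n_0,n_1,n_2\}$ is at least $1/2$ on their sum $\rho$. Choose $d_0,d_1,d_2$ with numerators and denominators $O^*(1)$ such that $n_k^Td_l$ is $1$ for $k=l$ and $0$ otherwise. For $k=1,2$ put $r_k=\Lambda\rho+d_0-d_k$. For a sufficiently large integer $\Lambda=O^*(1)$, these two vectors satisfy (c), and every element of $\cA'=\cA\setminus\{n_1,n_2\}$ is nonnegative on them. With $\ell=n_0+n_1+n_2$, the vectors $r_1,\ldots,r_q$ form a basis of $\ell^\perp$.

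An element of $\hat M^+\subseteq M^+$ can be written as $\sum_{n\in\cA'}\mu_nn+\alpha_1n_1+\alpha_2n_2$ with nonnegative coefficients. Nonnegativity on $r_k$ means $\alpha_k\leq\sum_{n\in\cA'}\mu_nn^Tr_k$ for $k=1,2$. It follows that $\hat M^+$ is generated by the vectors $n+\sum_{k\in S}(n^Tr_k)n_k$ with $n\in\cA'$ and $S\subseteq\{1,2\}$. This proves (a).

Let $v=(x,u,z)\in M$, so that $0\leq n_k^Tv\leq\ell^Tv$ for $k=0,1,2$. In a representation of $(x,u)$ by the generators of $B$, those on which $n_0$ does not vanish have total weight at most $2\ell^Tv$. Since $z(0)=n_1^Tv$ and $z(N)=n_2^Tv$, we have $z=\beta b+O^*(\ell^Tv)$ for some $\beta\in\R$. The constraint $z(2)\geq0$ gives $\beta\geq-N^\gamma\ell^Tv$. So $v$ has distance $O^*(\ell^Tv)$ from $\cone\{r_3,\ldots,r_q\}$. Consequently, the coordinates of $v-(\ell^Tv)d_0\in\ell^\perp$ in the basis $r_1,\ldots,r_q$ are at least $-N^\gamma\ell^Tv$. Put $r_0=d_0-\Lambda'(r_1+\ldots+r_q)$. For a sufficiently large integer $\Lambda'=O^*(1)$ we get $v-(\ell^Tv)r_0\in\cone\{r_1,\ldots,r_q\}$ and $\bar a_{ij}^Tr_0\leq-1$. This proves (b) and completes (c).
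\end{proof}

\subsection{The Lower Bound}\label{secLower}

In this subsection $\delta\geq\tau^2$, and both $\tau$ and $\delta/\tau$ are small. We consider a polyhedral cone $L\subseteq\R^{q+1}$ such that
\begin{equation}\label{close}
L\supseteq M\quad\text{and every unit vector of $L$ is within distance $\delta$ of } M+\cone\{-r_0,r_1,\ldots,r_q\}.
\end{equation}
The first step is to find an exact incidence in $L$ for each pair of indices.

\begin{proposition}\label{pairs}
The cone $L$ is solid and pointed. For all $1\leq i,j\leq N-1$ there are vectors $v_{ij}$ and $a_{ij}$ on extreme rays of $L$ and $L^+$, respectively, with $a_{ij}^Tv_{ij}=0$ and
\begin{align}
v_{ij}&=g_i+(0,0,\phi)+O^*(\delta)&&\text{for some }\phi\in\R^3\text{ with }\phi(j)=0,\label{vij}\\
a_{ij}&=m_j+\psi+O^*(\delta)&&\text{for some }\psi\in\cone\{n_{f,s}:f(i)=0\}.\label{aij}
\end{align}
The coordinate $x_0$ of $v_{ij}$ and the coordinate $z_0$ of $a_{ij}$ are equal to $1$.
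\end{proposition}
\begin{proof}
Let $\iota\in R^+$ be the constant polynomial $1$. Let $\cG$ consist of $-r_0,r_1,\ldots,r_q$ and all vectors
\begin{equation}\label{outer}
\tilde g_k=(p_k,\tau\chi_ke^1,-\tau^2\chi_k\iota),\qquad(o,\pm e^l,-\tau\iota),\qquad(0,0,f)\quad(f\in E).
\end{equation}
If $(x,u,z)\in M$, then $z+\tau|u_1|\iota\in R^+$. Hence $M$ is contained in the cone generated by \eqref{outer}.

We say that $\tilde g_i$ and the vectors $(0,0,f)$ with $f(j)=0$ are the elements of $\cG$ that \emph{fit} the pair $(i,j)$. The elements of $\cA$ that fit it are $m_j$ and the $n_{f,s}$ with $f(i)=0$. By the definitions and Proposition~\ref{basis}~(c), the products $\bar a_{ij}^Tg$ for $g\in\cG$ and $n^T\bar v_{ij}$ for $n\in\cA$ are
\begin{equation}\label{fit}
O^*(\tau)\ \text{ for fitting elements},\qquad\text{at least } 3/4\ \text{ for all others}.
\end{equation}
No element fits both $(1,1)$ and $(3,3)$. So $a_*=\bar a_{11}+\bar a_{33}$ is at least $1/2$ on $\cG$, and $v_*=\bar v_{11}+\bar v_{33}$ is at least $1/2$ on $\cA$. All elements of $\cG$ and $\cA$ are $O^*(1)$. By \eqref{close} and $L^+\subseteq M^+$, unit vectors $v\in L$ and $a\in L^+$ can thus be written as
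\begin{equation}\label{rep}
v=\sum_{g\in\cG}\lambda_gg+O^*(\delta),\qquad a=\sum_{n\in\cA}\mu_nn,
\end{equation}
with nonnegative coefficients whose sums lie between $N^{-\gamma}$ and $N^\gamma$. In particular, $a_*^Tv\geq N^{-\gamma}$ and $a^Tv_*\geq N^{-\gamma}$. This shows that $L$ and $L^+$ are pointed.

Fix $(i,j)$. By (F2), $\bar v_{ij}-\bar a_{ij}=\hat v-\hat a$ with $\hat v\in L$, $\hat a\in L^+$ and $\hat a^T\hat v=0$. Both vectors are $O^*(1)$, and $\hat v-\bar v_{ij}=\hat a-\bar a_{ij}$. From \eqref{fit}, \eqref{rep} and $\delta\leq\tau$ we get
\[
\|\hat v-\bar v_{ij}\|^2=(\hat a-\bar a_{ij})^T(\hat v-\bar v_{ij})=-\bar a_{ij}^T\hat v-\hat a^T\bar v_{ij}\leq N^\gamma\tau .
\]
Hence $\hat a^Tg\geq1/2$ and $n^T\hat v\geq1/2$ for all elements $g\in\cG$ and $n\in\cA$ that do not fit.

For the fitting elements we need a bound of order $\delta$ instead of $\tau$. Since $g_i$ and $(0,0,f)$ belong to $L$ and $\tau^2\leq\delta$, we have $\hat a^Tg\geq-N^\gamma\delta$ for fitting $g$. By \eqref{close}, $\hat v=v'+v''+O^*(\delta)$ with $v'\in M$ and $v''\in\cone\{-r_0,r_1,\ldots,r_q\}$. As $\hat a^T\hat v=0$ and $\hat a^Tv'\geq0$, and as $\hat a$ is at least $1/2$ on the generators of the latter cone, $v''=O^*(\delta)$. Therefore $n^T\hat v\geq-N^\gamma\delta$ for all $n\in\cA$.

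Write $\hat v$ and $\hat a$ as positive combinations of unit vectors on extreme rays of $L$ and $L^+$. Multiplication by $a_*$ and $v_*$ shows that the sums of the coefficients are $O^*(1)$. The coordinate $x_0$ of $\hat v$ and the coordinate $z_0$ of $\hat a$ are at least $1/2$. So the first combination contains a vector $v$ with $x_0\geq N^{-\gamma}$, and the second one contains a vector $a$ with $z_0\geq N^{-\gamma}$. All terms in the expansion of $\hat a^T\hat v=0$ are nonnegative, whence
\[
a^Tv=\hat a^Tv=a^T\hat v=0 .
\]
Inserting \eqref{rep} into the last two equations shows that the elements which do not fit have total weight $O^*(\delta)$ in $v$ and in $a$. We divide $v$ by its coordinate $x_0$ and $a$ by its coordinate $z_0$, and obtain \eqref{vij} and \eqref{aij}.
\end{proof}

\begin{proposition}\label{count}
The total number of extreme rays and facets of $L$ is at least $\frac12\lfloor(N-1)/4\rfloor^2$.
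\end{proposition}
\begin{proof}
Fix vectors $v_{ij}$ and $a_{ij}$ as in Proposition~\ref{pairs}. Because of the normalization, different vectors $v_{ij}$ lie on different rays, and so do different vectors $a_{ij}$. The $x$-part of $v_{ij}$ determines $i$, and the $z$-part of $a_{ij}$ determines $j$. Call one of these vectors \emph{frequent} if it has been chosen for at least three pairs, and \emph{rare} otherwise. Call a pair $(i,j)$ \emph{regular} if $v_{ij}$ and $a_{ij}$ are both frequent.

Let $v$ be frequent with index $i$. By \eqref{vij}, its $z$-part is a polynomial which is $O^*(\delta)$ at three distinct integers in $[0,N]$. Hence
\begin{equation}\label{purev}
v=g_i+O^*(\delta).
\end{equation}
Let $a$ be frequent, say chosen for $(i_1,j)$, $(i_2,j)$ and $(i_3,j)$. The corresponding vectors $\psi_1,\psi_2,\psi_3$ in \eqref{aij} differ by $O^*(\delta)$, and $\psi_k^Tg_{i_k}=0$. Thus $\psi_1^T(g_{i_1}+g_{i_2}+g_{i_3})=O^*(\delta)$. By \eqref{twist}, every $n_{f,s}$ is at least $1/2$ on $g_{i_1}+g_{i_2}+g_{i_3}$. Hence $\psi_1=O^*(\delta)$, that is,
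\begin{equation}\label{purea}
a=m_j+O^*(\delta).
\end{equation}
Denote by $z^v$ the $z$-part of $v$ and by $x^a$ the $x$-part of $a$. For any frequent $v$ with index $i$ and any frequent $a$ with index $j$, relations \eqref{twist}, \eqref{purev} and \eqref{purea} yield
\begin{equation}\label{slack}
0\leq a^Tv=\tau^2\chi_i\chi_j+z^v(j)+x^a(i)+O^*(\tau\delta).
\end{equation}
Let $F_i$ be the pointwise minimum of the polynomials $z^v$ over all frequent $v$ with index $i$. Let $H_j$ be the pointwise minimum of the polynomials $x^a$ over all frequent $a$ with index $j$. An empty minimum is taken to be zero. For a regular pair $(i,j)$ we apply \eqref{slack} twice: to vectors that attain $F_i(j)$ and $H_j(i)$, which gives a lower bound, and to $v_{ij}$ and $a_{ij}$, whose product is zero, which gives an upper bound. As $\delta/\tau$ is small, we obtain
\begin{equation}\label{split}
\big|\tau^2\chi_i\chi_j+F_i(j)+H_j(i)\big|<\tau^2/4\qquad\text{for all regular pairs }(i,j).
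\end{equation}

The index set $\{1,\ldots,N-1\}^2$ contains $\lfloor(N-1)/4\rfloor^2$ disjoint squares of the form $\{i,\ldots,i+3\}\times\{j,\ldots,j+3\}$ with $i\equiv j\equiv1$ modulo $4$. Suppose that one of them consists of regular pairs, that $F_i,\ldots,F_{i+3}$ have no breakpoint in $[j,j+3]$, and that $H_j,\ldots,H_{j+3}$ have no breakpoint in $[i,i+3]$. Let $(\pi_0,\pi_1,\pi_2,\pi_3)=(1,-3,3,-1)$, and add the expressions in \eqref{split} for the pairs $(i+k,j+l)$ with weights $\pi_k\pi_l$. Third differences annihilate polynomials of degree at most two, so the terms with $F$ and $H$ cancel. The third difference of $\chi$ is $\pm4$. We arrive at $16\tau^2<64\cdot\tau^2/4$, a contradiction.

Thus every square contains a pair that is not regular, or is affected by a breakpoint. A rare vector accounts for at most two pairs. By (F3), the total number of breakpoints of all $F_i$ and $H_j$ is at most twice the number of frequent vectors, and a breakpoint affects at most one square. So the number of squares is at most twice the number of extreme rays of $L$ and $L^+$ together.
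\end{proof}

\subsection{From Cones to Upper Images}\label{secUpper}

With a convex body $\cX\subseteq\R^q$ we associate problem \eqref{P} for $\Gamma(x)=x$. Its upper image is $\cX+C$. We can now prove the main result.

\begin{theorem}\label{main}
Let $q\geq6$, let $C\subseteq\R^q$ be a solid pointed polyhedral cone and $c\in\Int C$. Let $\cX_*\subseteq\R^q$ be a convex body and $\eta>0$. Then there is a constant $\kappa$ with the following property. For every even $N\geq\kappa$ and every $0<\epsilon\leq N^{-2\kappa}$ there is a $q$-dimensional polytope $\cX$ within Hausdorff distance $\eta$ of $\cX_*$ such that
\[
\nu_P(\epsilon)+\nu_D(\epsilon)\leq\kappa N\qquad\text{and}\qquad
\nu_{PD}(\epsilon)\geq\nu_{PD}\big(N^{-\kappa}\sqrt\epsilon\,\big)\geq\frac{N^2}{40}.
\]
In particular, both algorithms of \cite{lru} need at least $N^2/80$ scalar problems for every error level up to $N^{-\kappa}\sqrt\epsilon$.
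\end{theorem}
\begin{proof}
Approximate $\cX_*$ closely by a $q$-dimensional polytope, and fix $w\in\Int C^+$. Near a point of the polytope that minimizes $w^Ty$, choose a $(q-1)$-simplex $\Delta=\conv\{y^1,\ldots,y^q\}$ on which $w^Ty$ is constant and slightly below the minimum. Let $\cX_0$ be the convex hull of the polytope and $\Delta$. Then $\Delta$ is a facet of both $\cX_0$ and $\cP_0=\cX_0+C$. Near the barycenter of $\Delta$, choose a point $y^0$ that violates the inequality of this facet and satisfies all other facet inequalities of $\cX_0$ and $\cP_0$. Let $\Sigma=\conv\{y^0,\ldots,y^q\}$. We can arrange that $\cX_0$ and $\conv(\cX_0\cup\Sigma)$ are within distance $\eta$ of $\cX_*$. These choices do not depend on $N$ or $\epsilon$.

A segment joining a point of $\Sigma$ to a point of $\cP_0$ meets the hyperplane of $\Delta$ and satisfies the other facet inequalities of $\cP_0$, so it meets $\Delta$. This has two consequences. First, $\cP_0\cup\Pi$ is convex for every convex set $\Pi$ with $\Delta\subseteq\Pi\subseteq\Sigma$. Second, the barycentric coordinates of a point of $\cP_0$ with respect to $\Sigma$ satisfy
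\begin{equation}\label{bary}
\lambda_0\leq0,\qquad\lambda_1,\ldots,\lambda_q\geq0 .
\end{equation}

Let $\tau$ be small; its value is fixed below. Define a linear map by $\Phi r_k=(y^k,1)$ for $0\leq k\leq q$. Both $\Phi$ and $\Phi^{-1}$ are $O^*(1)$. By Proposition~\ref{basis}, $\Pi=\{y:(y,1)\in\Phi\hat M\}$ is a polytope with $O(N)$ facets and $\Delta\subseteq\Pi\subseteq\Sigma$. Put $\cX=\conv(\cX_0\cup\Pi)$. The set $\cP_0\cup\Pi$ is closed and convex with recession cone $C$, so the upper image is
\[
\cP=\cX+C=\cP_0\cup\Pi .
\]
It has $O(N)$ facets, and Proposition~\ref{sizes} gives $\nu_D(\epsilon)=O(N)$.

For $0\neq v\in\hat M$ let $y(v)\in\Pi$ be the point for which $(y(v),1)$ is a positive multiple of $\Phi v$. By Proposition~\ref{basis}~(b), the last coordinate of $\Phi v$ is at least $N^{-\gamma}\|v\|$. Since $\|g_i\|\geq1$, Proposition~\ref{gens} shows that each point of $y(G')$ is within distance $O^*(\tau^2)$ of a point of $y(G)$. Moreover, $\cX=\conv(\cX_0\cup y(G)\cup y(G'))$. As $c\in\Int C$, there is a constant $\gamma_0>0$ such that
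\[
\cP\subseteq\conv(\cX_0\cup y(G))+C-N^{\gamma_0}\tau^2c .
\]
We now set $\tau=(N^{-\gamma_0}\epsilon)^{1/2}$. Then $\tau\leq N^{-\kappa}$ is small for large $\kappa$. The right-hand side above is a member of $\cQ_\epsilon$ with $O(N)$ vertices, so $\nu_P(\epsilon)=O(N)$.

Finally, let $\epsilon'=N^{-\kappa}\sqrt\epsilon\geq\epsilon$ and $Q\in\cQ_{\epsilon'}$. The polyhedral cone $L=\Phi^{-1}\big(\cl\cone(Q\times\{1\})\big)$ contains $M$. By \eqref{bary} and the definition of $\Pi$,
\[
\Phi^{-1}\big(\cl\cone(\cP\times\{1\})\big)\subseteq M+\cone\{-r_0,r_1,\ldots,r_q\}.
\]
If $(y,\lambda)\in\Phi L$, then $(y+\lambda\epsilon'c,\lambda)\in\cl\cone(\cP\times\{1\})$. Hence \eqref{close} holds with $\delta=N^{\gamma_1}\epsilon'\geq\tau^2$ for a constant $\gamma_1>0$. Neither $\gamma_0$ nor $\gamma_1$ depends on $\kappa$, so $\delta/\tau=N^{\gamma_1+\gamma_0/2-\kappa}$ is small for large $\kappa$. The extreme rays of $L$ correspond to the vertices of $Q$ and the extreme rays of $C$, and $L$ has one facet more than $Q$. By Proposition~\ref{count}, $Q$ has at least $\frac12\lfloor(N-1)/4\rfloor^2-O(1)\geq N^2/40$ vertices and facets in total. The last claim follows from Proposition~\ref{algs}.
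\end{proof}

In Theorem~\ref{main} the problem depends on $\epsilon$. The gap also occurs for one fixed problem, and in fact for most of them. The convex bodies in $\R^q$ form a Baire space under the Hausdorff distance, and a property is called \emph{typical} if it holds on a countable intersection of dense open sets. The following category argument is of the kind used by Schneider and Wieacker \cite{sw} and by Gruber and Kenderov \cite{gk} to exhibit irregular rates of approximation.

\begin{corollary}\label{typical}
Let $q$, $C$ and $c$ be as in Theorem~\ref{main}. A typical convex body $\cX\subseteq\R^q$ has the following property. For every $\alpha>0$ there are arbitrarily small $\epsilon>0$ with
\[
\nu_{PD}\big(\epsilon^{1/2+\alpha}\big)\geq\frac1\alpha\,\big(\nu_P(\epsilon)+\nu_D(\epsilon)\big)^{2-\alpha}.
\]
\end{corollary}
\begin{proof}
For $k\geq1$ let $U_k$ be the set of bodies for which the inequality holds with $\alpha=1/k$ and some $\epsilon<1/k$. It suffices to show that the interior of $U_k$ is dense. Given $\cX_*$ and $\eta$, take $\kappa$ from Theorem~\ref{main}. Choose an even $N\geq\kappa$ with $N^2/40\geq k(\kappa N)^{2-1/k}$. Then choose $\epsilon\leq N^{-2\kappa}$ such that $3\epsilon<1/k$ and $(3\epsilon)^{1/2+1/k}+2\epsilon\leq N^{-\kappa}\sqrt\epsilon$. Let $\cX$ be the polytope from the theorem and $\cP$ its upper image.

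For all bodies $\cX'$ in a neighborhood of $\cX$, the upper image $\cP'$ satisfies $\cP'\subseteq\cP-\epsilon c$ and $\cP\subseteq\cP'-\epsilon c$. If $Q$ belongs to $\cQ_\beta$ for one of the two problems, then $Q-\epsilon c$ belongs to $\cQ_{\beta+2\epsilon}$ for the other. By Proposition~\ref{sizes}, the problem for $\cX'$ therefore satisfies $\nu_P(3\epsilon)+\nu_D(3\epsilon)\leq\kappa N$ and $\nu_{PD}((3\epsilon)^{1/2+1/k})\geq N^2/40$. So $\cX$ is an interior point of $U_k$.
\end{proof}

\subsection{Remarks}

1. The quadratic cost comes from the stopping rule. Solve $({\rm P}_2(v))$ at the vertices of a member of $\cQ_\epsilon$ with fewest vertices, and $({\rm P}_1(w))$ at the facet normals of a member with fewest facets. The solutions of the former give an inner approximation $\cP_{\rm in}$, the optimal values of the latter give an outer approximation $\cP_{\rm out}$, and $\cP_{\rm out}\subseteq\cP-\epsilon c\subseteq\cP_{\rm in}-2\epsilon c$. The inclusion between the two polyhedra can be verified without solving further scalarizations. So $\nu_P(\epsilon)+\nu_D(\epsilon)$ scalar problems certify the error level $2\epsilon$. This is a statement about existence, and we make no claim here about the cost of finding their parameters.

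2. The construction also applies to the Hausdorff distance. The polytope $\cX$ in Theorem~\ref{main} equals $\cX_0\cup\Pi$. It has $O(N)$ facets and is within distance $O^*(\tau^2)$ of a polytope with $O(N)$ vertices. A polytope within distance $\epsilon'=N^{-\kappa}\sqrt\epsilon$ of $\cX$ contains $\cX$ after a dilation by a factor $1+O(\epsilon')$ about an interior point of $\cX_0$. The last paragraph of the proof then applies to it, and for large $\kappa$ it has at least $N^2/40$ vertices and facets in total.

3. For these instances the order $N^2$ is exact, because $\cP$ itself has $O(N^2)$ vertices by Proposition~\ref{gens}. Thus an error of $\epsilon$ reduces the number of vertices from order $N^2$ to order $N$, while an error of almost $\sqrt\epsilon$ saves only a constant factor when vertices and facets are counted together.

4. Two questions remain open. We do not know whether a polynomial gap exists for $q=4$ or $q=5$. For $q\geq6$, the best exponent in a bound for $\nu_{PD}$ in terms of $\nu_P+\nu_D$ lies between $2$ and $\lfloor q/2\rfloor$, by Theorem~\ref{main} and \eqref{ubt}. We do not know whether it stays bounded as $q$ grows.

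\begin{thebibliography}{99}

\bibitem{alshahrani}
M.~Alshahrani.
\newblock On parallel and batch-cutting strategies for norm-minimization-based convex vector optimization.
\newblock arXiv:2606.05617, 2026.

\bibitem{auu}
\c{C}.~Ararat, F.~Ulus, and M.~Umer.
\newblock Convergence analysis of a norm minimization-based convex vector optimization algorithm.
\newblock {\em SIAM Journal on Optimization}, 34(3):2700--2728, 2024.

\bibitem{aafm}
R.~Arya, S.~Arya, G.~D. da~Fonseca, and D.~M. Mount.
\newblock Optimal bound on the combinatorial complexity of approximating polytopes.
\newblock {\em ACM Transactions on Algorithms}, 18(4), 2022. arXiv:1910.14459.

\bibitem{abs}
D.~Avis, D.~Bremner, and R.~Seidel.
\newblock How good are convex hull algorithms?
\newblock {\em Computational Geometry}, 7:265--301, 1997.

\bibitem{benson}
H.~P. Benson.
\newblock An outer approximation algorithm for generating all efficient extreme points in the outcome set of a multiple objective linear programming problem.
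\newblock {\em Journal of Global Optimization}, 13:1--24, 1998.

\bibitem{bremner}
D.~Bremner.
\newblock Incremental convex hull algorithms are not output sensitive.
\newblock {\em Discrete \& Computational Geometry}, 21:57--68, 1999.

\bibitem{bi}
E.~M. Bronshteyn and L.~D. Ivanov.
\newblock The approximation of convex sets by polyhedra.
\newblock {\em Siberian Mathematical Journal}, 16:852--853, 1976.

\bibitem{clarkson}
K.~L. Clarkson.
\newblock Algorithms for polytope covering and approximation.
\newblock In {\em Algorithms and Data Structures}, volume 709 of {\em Lecture Notes in Computer Science}, pages 246--252. Springer, 1993.

\bibitem{dlsw}
D.~D\"orfler, A.~L\"ohne, C.~Schneider, and B.~Wei{\ss}ing.
\newblock A {B}enson-type algorithm for bounded convex vector optimization problems with vertex selection.
\newblock {\em Optimization Methods and Software}, 37, 2022.

\bibitem{dudley}
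R.~M. Dudley.
\newblock Metric entropy of some classes of sets with differentiable boundaries.
\newblock {\em Journal of Approximation Theory}, 10:227--236, 1974.

\bibitem{els}
M.~Ehrgott, A.~L\"ohne, and L.~Shao.
\newblock A dual variant of {B}enson's ``outer approximation algorithm'' for multiple objective linear programming.
\newblock {\em Journal of Global Optimization}, 52(4):757--778, 2012.

\bibitem{ess}
M.~Ehrgott, L.~Shao, and A.~Sch\"obel.
\newblock An approximation algorithm for convex multi-objective programming problems.
\newblock {\em Journal of Global Optimization}, 50(3):397--416, 2011.

\bibitem{gk}
P.~M. Gruber and P.~Kenderov.
\newblock Approximation of convex bodies by polytopes.
\newblock {\em Rendiconti del Circolo Matematico di Palermo}, 31:195--225, 1982.

\bibitem{heyde}
F.~Heyde.
\newblock Geometric duality for convex vector optimization problems.
\newblock {\em Journal of Convex Analysis}, 20(3):813--832, 2013.

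\bibitem{hl}
F.~Heyde and A.~L\"ohne.
\newblock Geometric duality in multiple objective linear programming.
\newblock {\em SIAM Journal on Optimization}, 19(2):836--845, 2008.

\bibitem{lk}
I.~Lammel and K.-H. K\"ufer.
\newblock The convergence rate of the {S}andwiching algorithm for convex bounded multiobjective optimization.
\newblock Preprint, Optimization Online, 2023.

\bibitem{lru}
A.~L\"ohne, B.~Rudloff, and F.~Ulus.
\newblock Primal and dual approximation algorithms for convex vector optimization problems.
\newblock {\em Journal of Global Optimization}, 60(4):713--736, 2014.

\bibitem{moreau}
J.-J. Moreau.
\newblock D\'ecomposition orthogonale d'un espace hilbertien selon deux c\^ones mutuellement polaires.
\newblock {\em Comptes Rendus de l'Acad\'emie des Sciences de Paris}, 255:238--240, 1962.

\bibitem{sw}
R.~Schneider and J.~A. Wieacker.
\newblock Approximation of convex bodies by polytopes.
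\newblock {\em Bulletin of the London Mathematical Society}, 13:149--156, 1981.

\bibitem{sa}
M.~Sharir and P.~K. Agarwal.
\newblock {\em Davenport--Schinzel Sequences and Their Geometric Applications}.
\newblock Cambridge University Press, 1995.

\bibitem{ziegler}
G.~M. Ziegler.
\newblock {\em Lectures on Polytopes}.
\newblock Springer, 1995.

\end{thebibliography}

\end{document}
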